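\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=2.6em}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\Large\bfseries Global Convergence of Length-Normalized\\[2pt] Policy Updates with Verifiable Rewards\par}
\vspace{10pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
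\noindent A length-normalized policy update need not follow any objective, and its mean can lower task success. We determine its long-run effect in finite autoregressive models with a deterministic binary verifier. For tabular softmax policies, both the sampled single-rollout update and GRPO solve every solvable request almost surely. This holds for all response lengths, initializations, constant step sizes, and batch sizes of at least two. For shared log-linear parameters satisfying a tie-breaking condition, almost surely either all requests are solved or the smallest success probability tends to zero. The second outcome cannot occur with one request, or with any number of requests if failing groups are resampled until a success appears. For almost every feature map, in any dimension, the condition reduces under mild nondegeneracy to the existence of arbitrarily accurate policies. Whenever all requests are solved, the cumulative failure probability over $n$ updates is $\Theta(\log n)$. The proofs use only signs and two-sided bounds of the token weights, so they also cover clipping, delayed samples, and momentum. In a stochastic environment, any two distinct lengths can force convergence to the worse of two actions.
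\end{abstract}

\section{Introduction}
A language model trained against a verifier receives one bit for each response. Common update rules center these bits within a batch and divide each contribution by the length of its response. Group relative policy optimization (GRPO) centers among responses to one request \cite{shao}. FlashREINFORCE centers across requests, using one rollout for each \cite{hu}.

The division biases the gradient estimate \cite{liu,ding}. Schwab \cite{schwab} showed that the resulting mean field can lack a potential and can decrease success, even for a softmax policy with three outcomes. The experiment in that paper shows a loss followed by a recovery, but its theory is local. It leaves open whether a loss caused by length normalization can be permanent.

We answer this question for the sampled process. With a deterministic binary verifier and tabular logits, recovery is certain (Theorem~\ref{thm:tabular}). With shared log-linear parameters and a tie-breaking condition, training fails only if the success probability of the hardest request tends to zero (Theorem~\ref{thm:dichotomy}). That failure also occurs with equal lengths. Resampling until success removes it while leaving the length bias in place (Theorem~\ref{thm:global}). For generic features, this yields a necessary and sufficient condition for global convergence (Corollary~\ref{cor:iff}). In a stochastic environment, the loss can be permanent (Proposition~\ref{prop:stochastic}).

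\paragraph{Contribution and relation to prior work.}
To our knowledge, these are the first almost-sure global convergence theorems for sampled length-normalized updates. The GRPO analyses in \cite{pang,ge} concern stationarity. Convergence with an arbitrary constant step size is known for unbiased tabular REINFORCE, in bandits \cite{mei} and in finite-horizon decision processes \cite{robertson}. There the mean update is the gradient of a fixed objective. Here the token weights may be chosen by an adversary after the batch is seen. Lemma~\ref{lem:explore} adapts the exploration property of \cite{robertson}, and backward induction over the horizon is standard.

For linear features in bandits, global convergence is known under ordering and inner-product conditions, and exact gradient ascent can fail even when the reward is linearly realizable \cite{meiorder,lin}. Mousavi-Hosseini and Erdogdu \cite{mousavi} obtain finite-sample guarantees for linear autoregressive policies. They assume one correct response per request, a fixed length, and a margin, and they update on successes only. Their bounds are explicit, whereas our global results are asymptotic. The loss of solvable requests is studied in \cite{lost}, also with unique correct responses and equal lengths within a request. We allow many correct responses, unequal lengths, and negative updates. Sampling more responses after failures is an established idea \cite{xiong,davis,mousavi}.

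Our main tool is the norm calculation behind the perceptron theorem \cite{novikoff}, applied in the subspace spanned by nearly tied tokens. Passing to subspaces has a precedent in perceptron boundedness arguments \cite{block}. We run the calculation backward in time to prove stability, and forward in time to resolve ties between successes and failures.

\section{Background and model}\label{sec:model}
\subsection{Trajectories and policies}
There are finitely many requests $x$, with probabilities $q(x)>0$. Each request has its own finite rooted tree. An internal node $s$ is a \emph{prefix}, and its outgoing edges $a\in\A(s)$ are \emph{tokens}. Tokens at different prefixes are regarded as distinct. A prefix with one token represents a forced action. A \emph{trajectory} $\tau$ is a path from a root to a leaf, with length $T(\tau)\in[1,T_{\max}]$ and reward $R(\tau)\in\{0,1\}$. It is a \emph{success} or a \emph{failure} according to this reward. A request is \emph{solvable} if it has a success. To exclude a trivial case, assume that some failure exists.

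For features $\phi(s,a)\in\R^d$ and a strictly positive reference policy, let
\begin{equation}
 \pi_\theta(a\mid s)\propto\pi_{\rm ref}(a\mid s)\exp\ip{\theta}{\phi(s,a)}.
\end{equation}
The policy is \emph{tabular} when the features are distinct standard basis vectors. Write $P_\theta(\tau)$ for the probability of a trajectory, including the factor $q(x)$. Let $J_x(\theta)$ be the success probability on request $x$, and put $J=\sum_xq(x)J_x$.

\subsection{Sampling and sign-consistent updates}
A \emph{batch} consists of $G\geq1$ independent blocks of $B\geq2$ trajectories. We consider three schemes for drawing a block.
\begin{itemize}
\item \emph{Single rollouts}: draw $B$ independent trajectories from $P_\theta$.
\item \emph{Groups}: draw one request and then $B$ independent responses to it.
\item \emph{Persistent groups}: draw a group, but if the first $B-1$ responses fail, redraw the last until it succeeds. This scheme is used only when all requests are solvable.
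\end{itemize}
A block is \emph{mixed} if it contains both a success and a failure. Denote the tokens of the $i$th trajectory in a batch by $(s_{it},a_{it})$, its length by $T_i$, and its reward by $R_i$. Put $\sigma_i=2R_i-1$.

\begin{definition}\label{def:sign}
A process $(\theta_n)$, started at any fixed $\theta_0$ and adapted to a filtration $(\F_n)$, is \emph{sign-consistent} for one of these schemes if the following hold for some constant $\Gamma\geq1$.
\begin{enumerate}[label=(\roman*)]
\item Given $\F_n$, the probability of each batch is within a factor $\Gamma$ of its probability under the scheme at $\theta_n$.
\item The update is
\begin{equation}\label{eq:update}
 \theta_{n+1}-\theta_n=\sum_{i,t}\sigma_ic_{it}g_{it},\qquad
 g_{it}=\phi(s_{it},a_{it})-\sum_b\rho_{it}(b)\phi(s_{it},b).
\end{equation}
Here $c_{it}\in[\Gamma^{-1},\Gamma]$ in mixed blocks and $c_{it}=0$ in other blocks. Each $\rho_{it}$ is a probability vector within a factor $\Gamma$ of $\pi_{\theta_n}(\cdot\mid s_{it})$, entry by entry.
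\end{enumerate}
The batch, the weights $c_{it}$, and the vectors $\rho_{it}$ are $\F_{n+1}$-measurable. No other restriction is placed on them.
\end{definition}

All processes in Sections~\ref{sec:stability}--\ref{sec:shared} are sign-consistent, and $J_n=J(\theta_n)$. The length-normalized update of \cite{schwab}, with step size $\eta>0$, is
\begin{equation}\label{eq:source}
 \theta_{n+1}=\theta_n+\frac\eta B\sum_{i=1}^B\frac{R_i-\overline R}{T_i}\,\nabla\log P_{\theta_n}(\tau_i),
 \qquad \overline R=\frac1B\sum_{i=1}^BR_i.
\end{equation}
It is sign-consistent for every $\eta$, since $1/B\leq|R_i-\overline R|\leq1$ in a mixed block. Dividing also by the standard deviation of the block gives GRPO. Dropping $T_i$, or replacing it by the mean length in the batch, gives the weightings of \cite{liu,yu}. These changes only alter $\Gamma$.

\begin{remark}[Clipping, delays, and momentum]
A bounded change of parameter multiplies every probability by a bounded factor. Hence a fixed sampling delay is covered, with truncated token importance ratios or with none.

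A fixed number of full-batch gradient passes on the clipped surrogate \cite{schulman}, starting on policy, is also covered. The first pass is unclipped. Later passes add scores of the same sign with bounded nonnegative weights, evaluated a bounded distance away. Their sum has the form \eqref{eq:update}, with $\rho_{it}$ an average of the intermediate policies.

For momentum with factor $\zeta\in[0,1)$, add $\zeta/(1-\zeta)$ times the velocity to the actual parameter. This standard substitution gives a sign-consistent process at bounded distance from the actual one, so its convergence properties transfer.
\end{remark}

\subsection{Costs and martingale tools}
Throughout, $C$ denotes a finite positive constant that may change between occurrences. It depends only on the model, $B$, $G$, and $\Gamma$. The symbol $\asymp$ means equality up to such factors. Define the \emph{cost} of a token, the cost of a trajectory, and the \emph{margin} by
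\[
 \ell_\theta(s,a)=\max_b\ip{\theta}{\phi(s,b)-\phi(s,a)},\qquad
 \ell_\theta(\tau)=\sum_{(s,a)\in\tau}\ell_\theta(s,a),\qquad
 m(\theta)=\min_{R(\tau)=0}\ell_\theta(\tau).
\]
Costs are nonnegative, and every prefix has a token of cost zero. Therefore
\begin{equation}\label{eq:cost}
 \pi_\theta(a\mid s)\asymp e^{-\ell_\theta(s,a)},\qquad
 P_\theta(\tau)\asymp e^{-\ell_\theta(\tau)},\qquad
 1-J(\theta)\asymp e^{-m(\theta)}.
\end{equation}
Updates are bounded and costs are Lipschitz. Fix $D\geq1$ that bounds the norm of every update and the one-step change of every token cost and trajectory cost.

If each block of a batch $(\tau_i)$ uses one request and contains a success, then in every scheme
\begin{equation}\label{eq:lower}
 \Pr\{\text{batch}=(\tau_i)\mid\F_n\}\geq C^{-1}e^{-\sum_i\ell_{\theta_n}(\tau_i)}.
\end{equation}
If $m(\theta_n)>0$, every request has a success of cost zero. Redrawing then increases probabilities by at most a constant factor, so every batch satisfies
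\begin{equation}\label{eq:upper}
 \Pr\{\text{batch}=(\tau_i)\mid\F_n\}\leq Ce^{-\sum_i\ell_{\theta_n}(\tau_i)}.
\end{equation}
For a failure $\tau_-$ and a success $\tau_+$ on the same request, the \emph{pair batch} has first entry $\tau_-$ and all other entries $\tau_+$. It satisfies \eqref{eq:lower}.

For a set $\mathcal C$ of tokens, let $\Pi_{\mathcal C}$ be the orthogonal projection onto the span of the differences $\phi(s,a)-\phi(s,b)$ with $(s,a),(s,b)\in\mathcal C$. The inner product of such a difference with $\theta$ is $\ell_\theta(s,b)-\ell_\theta(s,a)$. Choosing a basis among these finitely many differences gives
\begin{equation}\label{eq:projection}
 \|\Pi_{\mathcal C}\theta\|\leq C\max_{(s,a)\in\mathcal C}\ell_\theta(s,a).
\end{equation}

Write $\E_n=\E[\,\cdot\mid\F_n]$ and $\Delta X_n=X_{n+1}-X_n$. We use three standard almost-sure facts about adapted integrable processes.
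\begin{enumerate}[label=(M\arabic*)]
\item If $X_n\geq0$, then on the event $\sum_n(\E_n\Delta X_n)^+<\infty$, the process converges and $\sum_n(\E_n\Delta X_n)^-<\infty$ \cite{robbins}. In particular, a nonnegative series converges when the series of its conditional means does.
\item For events $A_n\in\F_{n+1}$, the ratio of $\sum_{j<n}\mathbf1_{A_j}$ to $\sum_{j<n}\Pr(A_j\mid\F_j)$ tends to one when the latter sum diverges \cite[Chapter~12]{williams}.
\item Suppose $X_n$ has bounded increments and $\E_n|\Delta X_n|\leq Cy_n$. Then $X_n\to\infty$ on the event that $\sum_ny_n=\infty$ and eventually $\E_n\Delta X_n\geq cy_n$, where $c>0$. Indeed, the martingale part is $o(\sum_{j<n}y_j)$ by the martingale strong law \cite[Chapter~12]{williams}.
\end{enumerate}

\section{Stability of high success}\label{sec:stability}
This section makes no assumption on the features.

\subsection{A localized norm identity}
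Up to a bounded error, the squared parameter norm increases with the cost of sampled failures and decreases with the cost of sampled successes. The same holds after projection onto the directions that compare tokens of small cost.

\begin{lemma}[Norm identity]\label{lem:norm}
Let $r\geq0$ and $\Pi=\Pi_{\mathcal C}$, where $\mathcal C$ contains all tokens of cost at most $r$ at $\theta_n$. Suppose $\|\Pi\theta_n\|\leq r$ and all sampled tokens have cost at most $r$. Then
\begin{equation}\label{eq:norm}
 \Bigl|\,\|\Pi\theta_{n+1}\|^2-\|\Pi\theta_n\|^2
 +2\sum_{i,t}\sigma_ic_{it}\,\ell_{\theta_n}(s_{it},a_{it})\Bigr|\leq C,
\end{equation}
with $C$ independent of $r$. With the identity in place of $\Pi$, the bound holds for every batch.
\end{lemma}
\begin{proof}
Fix a sampled token $(s,a)$, with associated $g$ and $\rho$, and write $\ell_b=\ell_{\theta_n}(s,b)$. If $\ell_b\leq r$, then $\ip{\Pi\theta_n}{\phi(s,a)-\phi(s,b)}=\ell_b-\ell_a$. Thus
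\[
 \ip{\Pi\theta_n}{g}+\ell_a
 =\sum_{b:\,\ell_b\leq r}\rho(b)\ell_b
 +\sum_{b:\,\ell_b>r}\rho(b)\bigl(\ell_a+\ip{\Pi\theta_n}{\phi(s,a)-\phi(s,b)}\bigr).
\]
Since $\rho(b)\leq Ce^{-\ell_b}$, the first sum is bounded, and the second has absolute value at most $Cre^{-r}$. Expanding the square and using $\|\Delta\theta_n\|\leq D$ proves \eqref{eq:norm}. For the identity, the same calculation applies with $r$ arbitrarily large.
\end{proof}

\subsection{Growth of the margin}
Call a step \emph{active} if its batch contains a failure. Other steps leave the parameter unchanged. Put $\alpha=1/(4\Gamma^2)$. An active step from margin $m>0$ is \emph{regular} if the total cost of its batch is at most $(1+\alpha)m$. A regular batch has exactly one failure, and its successes have total cost at most $\alpha m$.

Apply \eqref{eq:lower} to the pair batch of a cheapest failure and a success of cost zero, and sum \eqref{eq:upper} over batches. When $m=m(\theta_n)>0$, this gives
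\begin{equation}\label{eq:active}
 \Pr\{\text{active}\mid\F_n\}\asymp e^{-m},\qquad
 \Pr\{\text{active but not regular}\mid\F_n\}\leq Ce^{-(1+\alpha)m}.
\end{equation}
Counting from a given starting time, let $\theta^{(k)}$ be the parameter after $k$ active steps, and let $m_k=m(\theta^{(k)})$. We make no claim that $m_k$ is monotone. The following deterministic statement replaces monotonicity.

\begin{lemma}[Margin doubling]\label{lem:double}
There are constants $K_0,\mu_0\geq1$ with the following property. Let $\mu\geq\mu_0$ and $k\geq K_0\mu$. Suppose that, whenever $k-K_0\mu\leq i<k$, we have $m_i\geq\mu$ and the active step from $\theta^{(i)}$ is regular. Then $m_k>2\mu$.
\end{lemma}
\begin{proof}
Let $Q$ be the number of tokens and $A$ a large constant. Set $\lambda_0=1$, $\lambda_{j+1}=A^2\lambda_j^2$, and $K_0=2A\lambda_Q^2$. Suppose that $m_k\leq2\mu$. By the pigeonhole principle, there is $\lambda\in\{\lambda_0,\dots,\lambda_Q\}$ such that no token cost at $\theta^{(k)}$ lies in $(\lambda\mu,A^2\lambda^2\mu]$. Let $\mathcal C$ consist of the tokens whose cost there is at most $\lambda\mu$, and put $\Pi=\Pi_{\mathcal C}$. By \eqref{eq:projection},
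\begin{equation}\label{eq:small}
 \|\Pi\theta^{(k)}\|\leq C\lambda\mu.
\end{equation}

Put $N=\lceil A\lambda^2\mu\rceil\leq2A\lambda^2\mu\leq K_0\mu$ and $r=A^2\lambda^2\mu/2$. For large $A$, independently of $\lambda,\mu\geq1$, both $4\mu+2DN$ and $C\lambda\mu+DN$ are at most $r$. Consider $k-N\leq i<k$. A token of cost at most $r$ at $\theta^{(i)}$ has cost at most $2r$ at $\theta^{(k)}$, so it belongs to $\mathcal C$. Sampled tokens have cost at most $2m_i\leq4\mu+2DN\leq r$. Also $\|\Pi\theta^{(i)}\|\leq r$ by \eqref{eq:small}. Lemma~\ref{lem:norm} therefore gives
\[
 \|\Pi\theta^{(i+1)}\|^2-\|\Pi\theta^{(i)}\|^2
 \geq\frac{2m_i}{\Gamma}-2\Gamma\alpha m_i-C\geq\frac\mu\Gamma,
\]
provided $\mu_0$ is large. Summation yields $\|\Pi\theta^{(k)}\|^2\geq A\lambda^2\mu^2/\Gamma$. This contradicts \eqref{eq:small} for large $A$.
\end{proof}

\begin{theorem}[Stability and logarithmic regret]\label{thm:stable}
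There is $\beta>0$ such that, for every stopping time $\nu$, on $\{\nu<\infty\}$,
\begin{equation}\label{eq:trap}
 \Pr\{J_n\to1\mid\F_\nu\}\geq1-C(1-J_\nu)^\beta.
\end{equation}
Almost surely on the event $\{\limsup_nJ_n=1\}$,
\begin{equation}\label{eq:rate}
 1-J_n=O(n^{-\beta}),\qquad \sum_{j<n}(1-J_j)=\Theta(\log n).
\end{equation}
\end{theorem}
\begin{proof}
Put $\gamma=1/(3K_0D)$. Count active steps from $\nu$, and suppose $M=m_0\geq2\mu_0/\gamma$. We claim that if the first $k$ active steps are regular, then
\begin{equation}\label{eq:linear}
 m_k\geq\gamma(M+k).
\end{equation}
For $k\leq M/(2D)$, this follows from $m_k\geq M/2$. For larger $k$, use induction and put $\mu=\gamma(M+k)/2$. Since $M+k\leq3Dk$, we have $K_0\mu\leq k/2$. For $k/2\leq i<k$, the induction hypothesis gives $m_i\geq\mu$. Lemma~\ref{lem:double} now proves \eqref{eq:linear}.

By \eqref{eq:active}, a state with $m_k>0$ is almost surely followed by another active step, which fails to be regular with probability at most $Ce^{-\alpha m_k}$. Summing over the first such step shows that \eqref{eq:linear} holds for all $k$ with conditional probability at least $1-Ce^{-\alpha\gamma M}$. With \eqref{eq:cost}, this proves \eqref{eq:trap}. Smaller values of $M$ are covered by enlarging $C$.

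Apply this estimate at the first time the margin exceeds a threshold, and let the threshold tend to infinity. Now count active steps from time zero. Almost surely on $\{\limsup J_n=1\}$, there are infinitely many of them, and $\gamma k/2\leq m_k\leq2Dk$ for all large $k$.

Let $U_k$ be the number of steps spent at $\theta^{(k)}$. When $m_k>0$, \eqref{eq:active}, a union bound, and Markov's inequality show that $U_k\notin[e^{m_k/2},e^{2m_k}]$ has conditional probability at most $Ce^{-m_k/2}$. By the Borel--Cantelli lemma, this happens for only finitely many $k$ with $m_k\geq\gamma k/2$. Hence the number of active steps before time $n$ eventually lies between $C^{-1}\log n$ and $C\log n$. The first bound in \eqref{eq:rate} follows from \eqref{eq:cost}, after decreasing $\beta$. The second follows from (M2), because the conditional probability of an active step is eventually comparable to $1-J_n$.
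\end{proof}

\section{Convergence for tabular policies}\label{sec:tabular}
For a tabular policy, absorb $\pi_{\rm ref}$ into $\theta_0$. Fix a prefix $s$. Write $z_n(a)$ for its logits, $\pi_n(a)$ for its token probabilities, and $d_n$ for the probability of reaching it under $P_{\theta_n}$. Define the transfer from $b$ to $a$ by
\[
 X_n(a,b)=\sum_{i,t:\,s_{it}=s}\sigma_ic_{it}
 \bigl(\mathbf1\{a_{it}=a\}\rho_{it}(b)-\mathbf1\{a_{it}=b\}\rho_{it}(a)\bigr).
\]
This array is antisymmetric. For single rollouts and groups,
\begin{equation}\label{eq:transfer}
 \Delta z_n(a)=\sum_bX_n(a,b),\qquad
 \E_n|X_n(a,b)|\leq Cd_n\pi_n(a)\pi_n(b).
\end{equation}
In particular, $\sum_az_n(a)$ is constant.

\begin{lemma}[Exploration]\label{lem:explore}
For a tabular policy with single rollouts or groups, almost surely $\sum_nd_n\pi_n(a)=\infty$ for every prefix $s$ and every $a\in\A(s)$.
\end{lemma}
\begin{proof}
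By induction from the roots, we may assume $\sum_nd_n=\infty$. Suppose $\sum_nd_n\pi_n(a)<\infty$. Then $z_n(a)$ converges, by \eqref{eq:transfer} and (M1). For each token $b$,
\[
 \pi_n(b)\mathbf1\{z_n(b)\leq0\}\leq e^{-z_n(a)}\pi_n(a).
\]
The increments of $z_n(b)$ made while $z_n(b)\leq0$ are therefore absolutely summable, again by (M1). All increments are bounded, so $z_n(b)$ is bounded below. Since their sum is constant, all logits at $s$ are bounded. Then $\inf_n\pi_n(a)>0$, a contradiction.
\end{proof}

\begin{theorem}[Tabular convergence]\label{thm:tabular}
For a tabular policy with single rollouts or groups, almost surely $J_x(\theta_n)\to1$ for every solvable request $x$. If all requests are solvable, then \eqref{eq:rate} holds almost surely.
\end{theorem}
\begin{proof}
\emph{Reduction.} For groups, fix a solvable request $x$ that has a failure. Blocks on other requests do not change its logits. We may therefore replace every other tree by one forced successful token and keep only the logits of $x$. The resulting process is sign-consistent, and $1-J_x\geq1-J$. For single rollouts, leave the model unchanged.

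Since $J_n<1$ for each $n$, Theorem~\ref{thm:stable} handles the event $\sup_nJ_n=1$. It remains to work on the event $\{J_n\leq1-\delta\text{ for all }n\}$, for a fixed rational $\delta>0$.

Call a node \emph{live} if it lies on a success, and let $V_n$ denote success probability conditional on reaching a node. We prove by backward induction that $V_n\to1$ at each live node. This is immediate for leaves. At a live prefix $s$, split $\A(s)$ into the set $U$ of tokens leading to live nodes and its complement $W$. By induction, $V_n(sa)\to1$ for $a\in U$. It suffices to prove $\pi_n(W)\to0$, and we may assume $W\neq\emptyset$.

Let $a\in U$ and $b\in W$. All trajectories through $b$ fail, so they contribute nonnegatively to $X_n(a,b)$. The only negative contributions come from failures through $a$. With conditional probability at least $\Gamma^{-1}\delta d_n\pi_n(a)V_n(sa)$, the first trajectory succeeds through $a$ and the second fails. Hence, for a constant $c=c(\delta)>0$ and all large $n$,
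\begin{equation}\label{eq:drift}
 \E_nX_n(a,b)\geq d_n\pi_n(a)\pi_n(b)\bigl[\Gamma^{-3}\delta V_n(sa)-C(1-V_n(sa))\bigr]
 \geq c\,d_n\pi_n(a)\pi_n(b).
\end{equation}

\emph{The largest logit in $U$ diverges.} Put $y_n=d_n\pi_n(U)\pi_n(W)$. The log-odds of $U$ change by a bounded amount, and they change with conditional probability at most $Cd_n$. Thus $\E_n|\Delta\pi_n(U)|\leq Cy_n$. If $\sum_ny_n<\infty$, then $\pi_n(U)$ converges by (M1). One of $\pi_n(U)$ and $\pi_n(W)$ is then eventually at least $1/3$, so Lemma~\ref{lem:explore} gives $\sum_ny_n=\infty$. Therefore the series diverges almost surely. Applying (M3) to $\sum_{a\in U}z_n(a)$, using \eqref{eq:transfer} and \eqref{eq:drift}, gives
\begin{equation}\label{eq:maxlive}
 \max_{a\in U}z_n(a)\to\infty.
\end{equation}

\emph{The logits in $W$ are bounded above.} Unequal weights can raise one of these logits at the expense of another. We use a function that is insensitive to transfers between large logits. For $\epsilon\in(0,1]$, let
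\[
 f(z)=\int_{-\infty}^z\min\{1,e^{\epsilon t}\}\,dt,\qquad
 \Phi_n=\sum_{b\in W}f(z_n(b)).
\]
For $|h|\leq D$,
\begin{equation}\label{eq:taylor}
 f(z+h)-f(z)\leq f'(z)h+C\epsilon f'(z)|h|\,\mathbf1\{z\leq D\}.
\end{equation}
Suppress $n$ and write
\[
 f'_b=f'(z(b)),\quad W_0=\{b\in W:z(b)\leq D\},\quad
 \omega=\sum_{b\in W}f'_b\pi(b),\quad \omega_0=\sum_{b\in W_0}f'_b\pi(b).
\]
A pair $b,b'\in W$ with $z(b)\geq z(b')$ contributes $(f'_b-f'_{b'})X(b,b')$ to the first-order change of $\Phi$. Its coefficient is at most $f'_b$ and vanishes unless $b'\in W_0$. Equations \eqref{eq:transfer}, \eqref{eq:drift}, and \eqref{eq:taylor} therefore give, for large $n$,
\[
 \E_n\Delta\Phi_n\leq d_n\bigl[-c\,\omega\pi(U)+C\omega\pi(W_0)+C\epsilon\omega_0\bigr].
\]
We have $\omega_0\leq\min\{\omega,\pi(W_0)\}$ and $\pi(W\setminus W_0)\leq\omega$. Consequently
\[
 \omega_0=\omega_0\bigl[\pi(U)+\pi(W_0)+\pi(W\setminus W_0)\bigr]\leq\omega\bigl[\pi(U)+2\pi(W_0)\bigr].
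\]
By \eqref{eq:maxlive}, $\pi(W_0)/\pi(U)\to0$. If $\epsilon$ is chosen with $C\epsilon\leq c/2$, the drift of $\Phi_n$ is eventually nonpositive. By (M1), $\Phi_n$ is bounded, so the logits in $W$ are bounded above. Together with \eqref{eq:maxlive}, this gives $\pi_n(W)\to0$ and completes the induction. The rate follows from Theorem~\ref{thm:stable}, applied to the original model.
\end{proof}

\section{Convergence with shared parameters}\label{sec:shared}
\subsection{A tie-breaking condition}
For $v\in\R^d$, call a token or trajectory \emph{$v$-greedy} if its cost at $v$ is zero. Call $v$ \emph{undecided} if every request has a $v$-greedy success and some $v$-greedy trajectory fails.

\begin{definition}\label{def:tie}
The model is \emph{tie-breaking} if all requests are solvable and every undecided $v$ admits $u\in\R^d$ with the following property. For all sufficiently small $\epsilon>0$, every $(v+\epsilon u)$-greedy trajectory succeeds and some $(v-\epsilon u)$-greedy trajectory fails.
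\end{definition}

For small $\epsilon$, the $(v+\epsilon u)$-greedy tokens maximize $\ip u{\phi(s,\cdot)}$ among the $v$-greedy tokens, and the $(v-\epsilon u)$-greedy tokens minimize it. Note also that $\sup_\theta J(\theta)=1$ exactly when $m(u)>0$ for some $u$. This follows from \eqref{eq:cost} and positive homogeneity of $m$.

\begin{proposition}[Sufficient conditions]\label{prop:tie}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The model is tie-breaking if the features are linearly independent and all requests are solvable.
\item It is tie-breaking, for arbitrary features, if each request has exactly one success and $\sup J=1$.
\item For every $d\geq1$ and Lebesgue-almost every feature map into $\R^d$, it is tie-breaking provided $m(u)>0=m(-u)$ for some $u$. If no prefix has exactly two tokens, such a $u$ exists whenever $\sup J=1$ and $\{\theta:m(\theta)=0\}$ has positive measure.
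\end{enumerate}
\end{proposition}
\begin{proof}
Let $v$ be undecided. At each prefix, fix one $v$-greedy token and subtract its feature from those of the other $v$-greedy tokens. Suppose first that these differences, over all prefixes, are linearly independent. Call a $v$-greedy token \emph{viable} if it can be continued to a successful leaf using $v$-greedy tokens. By independence, we can choose $u$ so that $\ip u{\phi(s,\cdot)}$ equals the indicator of viability on $v$-greedy tokens, up to a constant depending on $s$.

Maximizing this function from a root always leads to a success. To obtain a minimizing failure, follow a $v$-greedy failure until the first prefix that offers a nonviable $v$-greedy token. All earlier choices were ties. Take that token and continue $v$-greedily. Thus $u$ has the required property, which proves (a).

For (b), take $u$ with $m(u)>0$. Along each successful trajectory, the correct token is the unique maximizer of $\ip u{\phi(s,\cdot)}$. If $v$ is undecided, all successes are $v$-greedy, so maximization selects them. Some prefix on a success offers a second $v$-greedy token. Minimization leaves that success at the first such prefix and therefore fails.

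For (c), fix a nonempty set of tokens at each prefix and form differences as above. If there are $k$ differences, they are a surjective linear image of the feature map in $(\R^d)^k$. They thus have rank $\min\{k,d\}$ for almost every feature map, simultaneously for the finitely many choices. For $v\ne0$, differences of $v$-greedy tokens are orthogonal to $v$. Their rank is less than $d$, so they are independent and the first argument applies. For $v=0$, the required property is exactly $m(u)>0=m(-u)$.

For the last assertion, consider the hyperplanes on which two tokens at a common prefix tie. They divide $\R^d$ into open chambers, and on each chamber either $m>0$ throughout or $m=0$ throughout. Both types occur by hypothesis. If no suitable $u$ exists, opposite chambers have the same type, so $d\geq2$. For almost every feature map, distinct pairs of tokens then define distinct hyperplanes. Choose $v$ on a wall between chambers of different types, lying on only one hyperplane. The type also changes across the wall at $-v$. The single tied pair must therefore be greedy for both $v$ and $-v$. All tokens at its prefix then tie, so that prefix has exactly two tokens, a contradiction.
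\end{proof}

\subsection{A convergence dichotomy}
The next lemma shows that, near a tie, the process has a chance to move far in the tied directions while leaving a likely success on every request.

\begin{lemma}[Leaving a tie]\label{lem:steer}
Suppose the model is tie-breaking. Let $\mathcal C$ be the set of greedy tokens of an undecided vector, and put $\Pi=\Pi_{\mathcal C}$. Let $\Lambda(\theta)$ be the least cost of a token outside $\mathcal C$, with $\Lambda=\infty$ if there is none. There is $L_0$ such that every $K\geq1$ admits $N$, $L_1$, and $p>0$ with the following property. If
\[
 \|\Pi\theta_n\|\leq K\qquad\text{and}\qquad\Lambda(\theta_n)\geq L_1,
\]
then, with conditional probability at least $p$, the process reaches within $N$ steps a point $\theta$ where $\|\Pi\theta\|>K$ and every request has a success of cost at most $L_0$.
\end{lemma}
\begin{proof}
Take $u$ from Definition~\ref{def:tie}. Replacing $u$ by $\Pi u$ preserves all comparisons within $\mathcal C$, so assume $u=\Pi u$. For $(s,a)\in\mathcal C$, put
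\[
 \psi(s,a)=\max_{b:\,(s,b)\in\mathcal C}\ip u{\phi(s,b)-\phi(s,a)}\geq0.
\]
Scale $u$ so that all positive values of $\psi$ are at least one. Every trajectory in $\mathcal C$ on which $\psi$ vanishes is a success. Some failure $\tau^\circ$ in $\mathcal C$ maximizes $\psi$ at each of its prefixes. There are finitely many sets $\mathcal C$, so we may regard $\|u\|$ as a constant.

Let $r_0$ be a large constant, chosen below, and put $L_0=T_{\max}r_0$. Given $K$, we will choose $N$ and then set $r=r_0+C(K+DN)$ and $L_1=r+DN+1$, with $C$ sufficiently large. During the next $N$ steps, all tokens of cost at most $r$ belong to $\mathcal C$. In particular, tokens of cost zero do. Every trajectory in $\mathcal C$ therefore has cost at most $C\|\Pi\theta\|\leq r$, and $\|\Pi\theta\|\leq r$. So Lemma~\ref{lem:norm} applies to every batch made of tokens in $\mathcal C$.

Until the target is reached, prescribe a failure $\tau_-$ as follows. If $\|\Pi\theta\|\leq K$, take $\tau_-=\tau^\circ$. Otherwise, some request has no success of cost at most $L_0$. On that request, construct $\tau_-$ by maximizing $\psi$ at each prefix among tokens of cost at most $r_0$. This trajectory has cost at most $L_0$, so it fails. In both cases $\tau_-$ lies in $\mathcal C$ and has cost at most $L_2=L_0+CK$. Each of its tokens $(s,a)$ satisfies
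\begin{equation}\label{eq:anti}
 \psi(s,a)\geq\psi(s,b)\quad\text{whenever }\ell_\theta(s,b)\leq r_0.
\end{equation}
Since $\tau_-$ fails, it has a first token $(s^*,a^*)$ with $\psi>0$. Let $\tau_+$ follow $\tau_-$ to $s^*$ and then use tokens with $\psi=0$. It is a success. Prescribe the pair batch of $\tau_-$ and $\tau_+$.

For a token $(s,a)$ of this batch,
\[
 \Bigl|\ip ug-\sum_{b:\,\ell_\theta(s,b)\leq r_0}\rho(b)\bigl(\psi(s,b)-\psi(s,a)\bigr)\Bigr|\leq Ce^{-r_0}.
\]
After multiplication by $\sigma_i$, every term of the sum is nonnegative. For $\tau_+$ this holds because $\psi(s,a)=0$, and for $\tau_-$ it is \eqref{eq:anti}. Keeping only the terms at $s^*$ from $\tau_-$ and one copy of $\tau_+$ in its block gives
\[
 \ip u{\Delta\theta}\geq\Gamma^{-2}\psi(s^*,a^*)\sum_{b:\,\ell_\theta(s^*,b)\leq r_0}\pi_\theta(b\mid s^*)-Ce^{-r_0}\geq\frac1{2\Gamma^2},
\]
once $r_0$ is large. This choice does not depend on $K$.

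By Lemma~\ref{lem:norm}, a prescribed step increases $\|\Pi\theta\|^2$ by at most $2\Gamma L_2+C$. If $N$ prescribed steps occur without reaching the target, Cauchy--Schwarz gives
\[
 \frac N{2\Gamma^2}-K\|u\|\leq\|u\|\sqrt{K^2+N(2\Gamma L_2+C)}.
\]
The constants here do not depend on $r$, so we can choose $N$ for which this is false. By \eqref{eq:lower}, each prescribed batch has conditional probability at least $p_0=C^{-1}e^{-GBr}$. Take $p=p_0^N$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Suppose the model is tie-breaking. Under each of the three sampling schemes, almost surely either $J_n\to1$ and \eqref{eq:rate} holds, or $\min_xJ_x(\theta_n)\to0$.
\end{theorem}
\begin{proof}
Fix $\mathcal C$ and $K$ in Lemma~\ref{lem:steer}, and strengthen its starting condition by also requiring $\Lambda\geq K+DN$. Then $\Lambda\geq K$ at the target. By (M2), applied at starting times more than $N$ steps apart, infinitely many starts almost surely produce infinitely many arrivals. Discard the null sets for all $\mathcal C$ and all integers $K$, and fix a sample path on which $\min_xJ_x(\theta_n)\not\to0$.

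Call a set $\mathcal C$ of tokens a \emph{limit pattern} if it contains a success for every request and, along some subsequence of times, its tokens have bounded cost while all other costs tend to infinity. A limit pattern exists. Indeed, \eqref{eq:cost} gives a subsequence along which every request has a success of bounded cost. Pass to a further subsequence on which these successes are fixed and all token costs converge in $[0,\infty]$.

Take a limit pattern $\mathcal C$ that is minimal under inclusion, and put $\Pi=\Pi_{\mathcal C}$. It contains a token at every prefix. Along its subsequence, $\Pi\theta_n$ is bounded by \eqref{eq:projection}. At a sufficiently late time in that subsequence, the greedy tokens of $v=\theta_n-\Pi\theta_n$ are therefore exactly those in $\mathcal C$.

Suppose $\mathcal C$ contains a failure. Then $v$ is undecided. For every large integer $K$, the strengthened starting condition holds infinitely often. Hence there are arbitrarily late times at which $\|\Pi\theta\|>K$, $\Lambda(\theta)\geq K$, and every request has a success of cost at most $L_0$. Let $K\to\infty$ and pass to a subsequence as before. Since $L_0$ does not depend on $K$, this produces a limit pattern contained in $\mathcal C$. It differs from $\mathcal C$ by \eqref{eq:projection}, contradicting minimality.

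Thus every failure uses a token outside $\mathcal C$. The margin tends to infinity along the subsequence, so $\limsup J_n=1$. Theorem~\ref{thm:stable} completes the proof.
\end{proof}

\subsection{Global convergence}
The norm identity excludes the second alternative when rare successes continue to affect the update.

\begin{theorem}[Shared-parameter convergence]\label{thm:global}
Suppose the model is tie-breaking. If persistent groups are used, or if there is only one request, then almost surely $J_n\to1$ and \eqref{eq:rate} holds.
\end{theorem}
\begin{proof}
By \eqref{eq:cost}, every success on request $x$ has cost at least $\log(1/J_x)-C$, and $\sum_\tau P_\theta(\tau)\ell_\theta(\tau)\leq C$. We use \eqref{eq:norm} with the identity in place of $\Pi$.

For persistent groups, a given failure $\tau$ occupies a given position with conditional probability at most $\Gamma P_{\theta_n}(\tau)$. The expected total cost of failures is therefore bounded. If $J_x(\theta_n)\leq1/2$, the first block is a mixed block on $x$ with probability at least $q(x)/(2\Gamma)$. Hence
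\[
 \E_n\Delta\|\theta_n\|^2\leq C-C^{-1}\log\bigl(1/J_x(\theta_n)\bigr).
\]
On the event $\min_xJ_x(\theta_n)\to0$, this drift is eventually at most $-1$. By (M1), that event has probability zero.

With one request, single rollouts and groups coincide. The parameter moves only if a block is mixed, which has conditional probability at most $CJ_n$. A given failure $\tau$ occurs in a mixed block with probability at most $CJ_nP_{\theta_n}(\tau)$. When $J_n\leq1/2$, the first block is mixed with probability at least $J_n/(2\Gamma)$. Thus
\[
 \E_n\Delta\|\theta_n\|^2\leq J_n\bigl[C-C^{-1}\log(1/J_n)\bigr].
\]
On the event $J_n\to0$, (M1) gives $\sum_nJ_n<\infty$. Only finitely many blocks are then mixed, so $J_n$ is eventually a positive constant. This event also has probability zero. In both cases Theorem~\ref{thm:dichotomy} applies.
\end{proof}

\begin{corollary}[Generic features]\label{cor:iff}
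Suppose all requests are solvable and no prefix has exactly two tokens. For every $d\geq1$, almost every feature map into $\R^d$ has the following property. Unless greedy decoding already solves all requests for almost every parameter, a sign-consistent process with persistent groups satisfies
\[
 J_n\to1\ \text{almost surely}\quad\Longleftrightarrow\quad\sup_\theta J(\theta)=1.
\]
With one request, the same holds for single rollouts and groups.
\end{corollary}
\begin{proof}
Necessity is immediate. Sufficiency is Proposition~\ref{prop:tie}(c) and Theorem~\ref{thm:global}.
\end{proof}

\begin{remark}[The mean flow can predict the wrong limit]
The one-parameter family in \cite{schwab} has features $(-9,1,8)$, reference probabilities $(1/10,1/10,4/5)$, rewards $(0,1,1)$, and lengths $(100,1,100)$. Its mean update at $\theta=0$ is negative. The mean flow from zero therefore stays negative, and its success probability stays below $9/10$ forever. However, the only undecided parameter is $0$, and $u=1$ breaks the tie. By Theorem~\ref{thm:global}, the sampled update \eqref{eq:source} has $J_n\to1$ almost surely for every $\eta>0$ and $B\geq2$.
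\end{remark}

\begin{remark}[Partial credit]
Let deterministic rewards lie in $[0,1]$. Call a trajectory successful when its reward is one, and read $J_x$ as the probability of full reward. Centered updates still satisfy \eqref{eq:update}, except that failures in a block with at least two failures may receive bounded weights of either sign. Lemma~\ref{lem:norm} is unaffected. Lemmas~\ref{lem:double} and~\ref{lem:steer} use only batches with one failure, and the drift bound for persistent groups uses only the magnitude of failure weights. Theorems~\ref{thm:stable} and~\ref{thm:dichotomy}, and the persistent-group case of Theorem~\ref{thm:global}, therefore remain valid.
\end{remark}

\section{Limits of the guarantee}\label{sec:limits}
\subsection{A lost request with equal lengths}
The second alternative in Theorem~\ref{thm:dichotomy} does occur. We record a simple instance of this kind of interference for completeness; compare \cite{lost}.

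Take two equally likely requests, each with two responses of length one and a uniform reference policy. Failures have feature $0$. The successes have features $h_1=(1,0)$ and $h_2=(-2,1)$. The vector $(1,3)$ has positive margin, so Proposition~\ref{prop:tie}(b) applies. Run \eqref{eq:source} from zero with one group of size two. A mixed group on request $x$ adds $\eta h_x/4$.

After $k$ mixed groups, all on the first request, the two success log-odds are $\eta k/4$ and $-\eta k/2$. The probability that the next mixed group uses the second request is less than one and is $O(e^{-\eta k/4})$. These probabilities are summable. With positive probability no such group ever occurs, and success on the second request tends to zero.

\subsection{Stochastic environments}
Now allow the environment to determine the reward and the number of forced steps at random after the action is chosen, as in the general model of \cite{schwab}.

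\begin{proposition}[Permanent loss]\label{prop:stochastic}
Fix positive integers $T'<T''$ and $p$ with $T'/(T'+T'')<p<1/2$. There is an environment with one request, two tabular actions, binary rewards, and lengths in $\{T',T''\}$ for which $\sup J=1-p$, but the update \eqref{eq:source} satisfies $J_n\to p$ almost surely. This holds for every initialization, $\eta>0$, and $B\geq2$.
\end{proposition}
\begin{proof}
After either action, the length is $T'$ with probability $p$ and $T''$ otherwise. Action $1$ succeeds exactly when the length is $T''$. Action $2$ succeeds exactly when it is $T'$. For any baseline $b$,
\[
 \E\Bigl[\frac{R-b}T\Bigm|\text{action }2\Bigr]-\E\Bigl[\frac{R-b}T\Bigm|\text{action }1\Bigr]
 =\frac p{T'}-\frac{1-p}{T''}=:\kappa>0.
\]
Let $z_n$ be the log-odds of action $2$, and put $y_n=\pi_n(1)\pi_n(2)$. The mean of the other $B-1$ rewards is conditionally independent of each trajectory and has expectation $J_n$. Therefore
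\[
 \E_n\Delta z_n=2\eta(1-B^{-1})\kappa y_n,\qquad \E_n|\Delta z_n|\leq4\eta y_n.
\]
If $\sum_ny_n<\infty$, then $z_n$ converges by (M1), so $y_n$ has a positive limit, a contradiction. Thus (M3) gives $z_n\to\infty$.
\end{proof}

For a large length ratio, training thus converges to almost certain failure although almost certain success is available.

\section{Discussion}
The results separate two causes of failure. Under a deterministic binary verifier and the tie-breaking condition, bounded positive reweighting cannot keep every request at a success rate bounded away from zero while leaving the task unsolved. Requests can still be lost when their successes stop appearing in batches. Under a stochastic environment, length weights can reverse the ranking of actions, and further sampling does not repair that reversal.

The global theorems give no useful bound on the time needed to reach high success. Lemma~\ref{lem:steer} relies on sequences of batches that may be very unlikely, and the constants in Theorem~\ref{thm:stable} depend on the whole tree. A persistent group can require about $1/J_x$ rollouts. Some dependence on the instance is unavoidable, since outcome feedback can require exponentially many queries in the response length \cite{mousavi}.

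The analysis assumes finitely many requests, bounded lengths, fixed features, and weights bounded away from zero. It does not cover vanishing step sizes, Adam, KL penalties, or trajectory filters that violate Definition~\ref{def:sign}. Structured features with several correct responses need not be generic, and the tie-breaking condition must then be checked directly. Convergence of ordinary tabular groups under partial credit is not settled here.

\section{Conclusion}
With a deterministic binary verifier, the local descent caused by length normalization is always temporary for tabular policies. For tie-breaking log-linear policies, training either solves all requests or drives the smallest success probability to zero. Persistent sampling excludes the second outcome. For generic features it then succeeds, under mild nondegeneracy, exactly when the policy class can solve the task. Every run that solves all requests has logarithmic cumulative failure probability, almost surely. Randomness in the environment can make the loss permanent even with two actions.

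\begin{thebibliography}{99}\small
\bibitem{block} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.}, 26:229--235, 1970.
\bibitem{davis} D.~Davis and B.~Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.
\bibitem{ding} F.~Ding, Y.~Zhang, R.~Liu, Y.~Liao, Z.~Zeng, and H.~Yang. On the impossibility of unbiased and length-invariant policy optimization with outcome rewards. arXiv:2607.23364, 2026.
\bibitem{ge} C.~Ge, C.~H. Yin, H.~Liang, and J.~Zhang. Why GRPO needs normalization: A local-curvature perspective on adaptive gradients. arXiv:2601.23135, 2026.
\bibitem{hu} J.~Hu et al. FlashREINFORCE: Critic-free single-rollout asynchronous RL for agentic language models. arXiv:2611.18627, 2026.
\bibitem{lin} M.~Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.
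\bibitem{liu} Z.~Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.
\bibitem{meiorder} J.~Mei et al. Ordering-based conditions for global convergence of policy gradient methods. \emph{NeurIPS}, 2023. arXiv:2504.02130.
\bibitem{mei} J.~Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. \emph{NeurIPS}, 2024.
\bibitem{mousavi} A.~Mousavi-Hosseini and M.~A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
\bibitem{novikoff} A.~B.~J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 12:615--622, 1962.
\bibitem{pang} L.~Pang and R.~Jin. On the theory and practice of GRPO: A trajectory-corrected approach with fast convergence. arXiv:2508.02833, 2025.
\bibitem{robbins} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257, 1971.
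\bibitem{robertson} S.~Robertson, T.~Chu, B.~Dai, D.~Schuurmans, C.~Szepesv\'ari, and J.~Mei. REINFORCE converges to optimal policies with any learning rate. \emph{NeurIPS}, 2025.
\bibitem{schulman} J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, and O.~Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
\bibitem{schwab} L.~D. Schwab. Ascent conditions for length-normalized single-rollout policy updates. arXiv:2610.14670, 2026.
\bibitem{shao} Z.~Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
\bibitem{lost} \emph{Solvable yet lost: A sharp theory of learning from binary rewards.} arXiv:2612.42525.
\bibitem{williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{xiong} W.~Xiong et al. Reinforce-Ada: An adaptive sampling framework for Reinforce-style LLM training. arXiv:2510.04996, 2025.
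\bibitem{yu} Q.~Yu et al. DAPO: An open-source LLM reinforcement learning system at scale. arXiv:2503.14476, 2025.
\end{thebibliography}
\end{document}
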